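\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}_+}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Reachable States of the Keller--Segel System\\ under Nonnegative Chemical Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the parabolic-elliptic Keller--Segel system in $\R^d$, $d\ge2$, controlled by a sink $f\ge0$ of unrestricted size and support in the equation $-\Delta c=\rho-f$, with control cost $\int\langle f,\rho\rangle\dd t$. For every bounded integrable initial density and every time, including times after the uncontrolled solution has blown up, we determine the closure in $L^p$, $1<p<\infty$, of the set of reachable states. It consists exactly of the densities whose concentration function lies below the minimal solution of a scalar parabolic equation. All these states can be approached at arbitrarily small cost, which gives a formula for the value of the terminal control problem. If the initial density has finite second moment, the system is approximately controllable in free time, among densities of the same mass, if and only if $d=2$ and the mass is at least $8\pi$. We also characterize, by inequalities on superlevel sets, the smooth curves of nonzero densities that can be tracked with arbitrarily small error and cost. The proof combines symmetrization with a construction of incompressible shears from sinks alone.
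\end{abstract}

\section{Introduction}

The Keller--Segel system describes cells which diffuse and follow a chemical that they produce themselves. In the plane, solutions with finite second moment are global if the mass is below $8\pi$ and blow up if it is above \cite{BDP}. At mass $8\pi$ they concentrate in infinite time \cite{BCM}. One way to influence the cells is to act on the chemical. Chen, Wang and Wang \cite{CWW} studied the system
\begin{equation}\label{KS}
\partial_t\rho=\Delta\rho-\nabla\cdot\big(\rho\,\nabla\Phi*(\rho-f)\big),\qquad \rho|_{t=0}=\rho_0,
\end{equation}
where $\Phi$ is the fundamental solution of $-\Delta$ in $\R^d$, together with the cost functional
\begin{equation}\label{J}
J(f)=\int_0^T\|\rho[f]-z\|_{L^p}\dd t+\C(f),\qquad \C(f)=\int_0^T\langle f,\rho[f]\rangle\dd t .
\end{equation}
For small initial data, and for controls of either sign subject to a budget $\|f(t)\|_{L^1\cap W^{1,q}}\le l(t)$, they obtained minimizers of $J$ as limits of optimal controls of a particle system.

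The term $\C(f)$ has two unusual features. It is guaranteed to be a cost, rather than a gain, only if $f\ge0$, that is, if the control removes chemical. Moreover, it charges the control only where the cells are, although the Coulomb force acts at a distance. This leads to the question of the present paper: \emph{if the control may only remove chemical, and the budget is dropped, how close can one come to a given target, and at what cost?} A sink generates a velocity field with nonnegative divergence, so it cannot compress the population. All compression has to come from the aggregation of the cells themselves.

We briefly review the related results. Local controllability of chemotaxis systems on bounded domains is proved in \cite{GZ,CG,Bapu}, and global boundary controllability of chemotaxis--fluid systems in \cite{TY}. A fixed point source of chemical lowers the critical mass of radial solutions \cite{TW}. Blow-up can be suppressed by a mixing flow \cite{KX} and, for suitable data, by the gradient of a harmonic potential \cite{HT}. These works do not describe the reachable set of \eqref{KS} under a sign constraint on $f$.

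The closest earlier results come from symmetrization. D\'iaz, Nagai and Rakotoson \cite{DNR} derived a differential inequality for the concentration function of a solution of the uncontrolled system. Hess-Childs, Raqu\'epas and Rowan \cite{HRR} showed that a passive scalar stirred by a divergence-free drift is less concentrated than the symmetrized heat flow. The equation for the cumulative mass of radial solutions is studied in \cite{BKLN}, and continuations after blow-up in \cite{PZ,DS}. Symmetrization gives an upper bound on the concentration, and it is not hard to extend this bound to $f\ge0$. Our main contribution is the converse: this bound is the \emph{only} obstruction to approximate reachability, both before and after blow-up. We are not aware of an earlier description of this kind for a chemotaxis system.

\subsection{Setting of the control problem}

Throughout, $d\ge2$ and $1<p<\infty$. We write $\omega_d$ for the volume of the unit ball, so that $\nabla\Phi(x)=-x/(d\omega_d|x|^d)$. Let $Y=L^1\cap L^\infty(\R^d)$, let $Y_+$ be its nonnegative cone, and let $Y^n=W^{n,1}\cap W^{n,\infty}(\R^d)$. We assume
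\[
\rho_0\in Y_+,\qquad M:=\int_{\R^d}\rho_0\dd x>0 .
\]
The sensitivity $\chi$ of \cite{CWW} has been scaled to one. A probability density with sensitivity $\chi$ corresponds to $M=\chi$.

A solution on $[0,T]$ is a bounded function $\rho\in C([0,T];L^1)$ satisfying Duhamel's formula for \eqref{KS}. Fix finite exponents $q>d$ and $r>1+\frac d2$. The set of admissible controls is
\[
\X(T)=\big\{f\in L^r(0,T;L^1\cap W^{1,q}(\R^d)):\ f\ge0,\ \eqref{KS}\text{ has a solution }\rho[f]\text{ on }[0,T]\big\}.
\]
Thus an admissible control has to prevent blow-up on $[0,T]$. A control is called \emph{simple} if it is a step function of time whose values are nonnegative functions in $C_c^\infty(\R^d)$. By Lemma \ref{local}, restricting to simple controls changes none of the infima or closures below. Solutions with $f=0$ are called \emph{free}, and $S_t\sigma$ denotes the free solution starting from $\sigma$.

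\subsection{The concentration profile and the main results}

For $0\le\sigma\in L^1(\R^d)$, the concentration function is
\[
k_\sigma(s)=\sup_{|E|=s}\int_E\sigma\dd x=\int_{B(s)}\sigma^*\dd x .
\]
Here $B(s)$ is the centered ball of \emph{volume} $s$, and $\sigma^*$ is the symmetric decreasing rearrangement. The function $k_\sigma$ is concave and nondecreasing. We write $\sigma\prec\sigma'$ if $k_\sigma\le k_{\sigma'}$; the masses need not be equal. Since $\int(\sigma-\lambda)_+\dd x=\sup_s(k_\sigma(s)-\lambda s)$, we have
\begin{equation}\label{dual}
\sigma\prec\sigma'\quad\Longleftrightarrow\quad\int(\sigma-\lambda)_+\dd x\le\int(\sigma'-\lambda)_+\dd x\quad\text{for all }\lambda>0 .
\end{equation}

Let $a(s)=d^2\omega_d^{2/d}s^{2-2/d}$ be the squared perimeter of $B(s)$, and consider
\begin{equation}\label{meq}
\begin{cases}
\partial_tm=a(s)\,\partial_s^2m+m\,\partial_sm,\quad 0\le m\le M, & t>0,\ s>0,\\
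m(0,s)=k_{\rho_0}(s),\quad \lim_{s\to\infty}m(t,s)=M & \text{locally uniformly in }t\ge0 .
\end{cases}
\end{equation}
No value is prescribed at $s=0$. Proposition \ref{profile} shows that, among the classical solutions which are continuous on $[0,\infty)\times(0,\infty)$, there is a smallest one. We denote it by $m$. As long as $S_t\rho_0^*$ exists, $m(t,\cdot)$ is its concentration function. At later times $m(t,0+)$ may be positive.

\begin{theorem}\label{thm1}
Let $\rho_0\in Y_+$ and $T>0$. The closure of $\{\rho[f](T):f\in\X(T)\}$ in $L^p(\R^d)$ is
\[
\K_T=\big\{y\in L^1\cap L^p:\ y\ge0,\ \ k_y(s)\le m(T,s)\text{ for all }s>0\big\}.
\]
Furthermore, let $0\le z\in L^1\cap L^p$, and let $G$ be the least concave majorant of $(k_z-m(T,\cdot))_+$ on $(0,\infty)$. Then
\begin{equation}\label{value}
\inf_{f\in\X(T)}\Big(\|\rho[f](T)-z\|_{L^p}+\C(f)\Big)=\dist_{L^p}(z,\K_T)=\|G'\|_{L^p(0,\infty)} .
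\end{equation}
\end{theorem}

In particular, the closure of the reachable set of this nonlinear system is convex, and it depends on $\rho_0$ only through $\rho_0^*$.

We call the system \emph{approximately controllable from $\rho_0$} if every $0\le z\in L^1\cap L^p$ of mass $M$ is the $L^p$ limit of states $\rho[f_j](T_j)$ with $T_j>0$ and $f_j\in\X(T_j)$. The critical mass for collapse turns out to be the threshold for this property.

\begin{theorem}\label{thm2}
Let $\rho_0\in Y_+$ have mass $M>0$ and finite second moment. The system is approximately controllable from $\rho_0$ if and only if
\[
d=2\quad\text{and}\quad M\ge8\pi .
\]
In that case the controls can be chosen with $\C(f_j)\to0$.
\end{theorem}

The last result concerns the functional \eqref{J}, in which we allow $z$ to depend on time. We call $z$ \emph{regular} if $z(t)\ge0$ and $z(t)\not\equiv0$ for every $t$, and if $t\mapsto z(t)\in Y^n$ is continuous and piecewise $C^2$ for every $n$, with one finite partition for all $n$. At the corners, $\partial_t$ denotes the left derivative.

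\begin{theorem}\label{thm3}
Let $\rho_0\in Y_+$ have positive mass and let $T>0$.
\begin{enumerate}
\item[(i)] For every $z\in L^1(0,T;L^p)$,
\[
\inf_{f\in\X(T)}J(f)=\inf_{f\in\X(T)}\int_0^T\|\rho[f]-z\|_{L^p}\dd t .
\]
\item[(ii)] If $z$ is regular, this infimum is zero if and only if $z(0)\prec\rho_0$ and
\begin{equation}\label{level}
\int_{\{z(t)>\lambda\}}(\partial_tz-\Delta z)\dd x\le\lambda\int_{\{z(t)>\lambda\}}z\dd x\qquad\text{for all }\lambda>0,\ t\in(0,T].
\end{equation}
\item[(iii)] If $z$ is regular, independent of time, and satisfies \eqref{level}, then $d=2$ and $\int z\dd x\ge8\pi$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), $\C(f_j)\to0$ along every minimizing sequence of $J$, and any minimizer must satisfy $\C(f)=0$. Without a budget, the second term of \eqref{J} therefore has no influence on the value, whatever positive weight it is given.
\end{remark}

\begin{remark}
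Condition \eqref{level} is easy to test. Let $U(x)=8(1+|x|^2)^{-2}$ be the planar steady state of mass $8\pi$, for which \eqref{level} is an equality. Consider the elliptic cluster $z(x)=\alpha U(\ell^{1/2}x_1,\ell^{-1/2}x_2)$ with axis ratio $\ell$. Passing from $U$ to $z$, at corresponding levels, multiplies the left side of \eqref{level} by $\frac\alpha2(\ell+\ell^{-1})$ and the right side by $\alpha^2$. Hence $z$ satisfies \eqref{level} exactly when its mass is at least $4\pi(\ell+\ell^{-1})$.
\end{remark}

\subsection{Discussion and arrangement of the paper}

All results concern approximate reachability for the macroscopic equation. The controls have small cost $\C$, but their amplitudes and supports are large. The proofs consist of the following steps.
\begin{enumerate}
\item The upper bound (Section \ref{upper}). We compare controlled solutions with radial free solutions, extending the bound of \cite{DNR} by an infinitesimal version of the splitting argument in \cite{HRR}. To pass the blow-up time, we repeatedly average the core of the radial solution. This keeps the density bounded without weakening the attraction that the core exerts on the remaining cells.

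\item Short-time controls (Section \ref{short}). By Newton's theorem, a spherical shell of sinks can correct the sign of a control without changing the field inside the shell. This lets us flatten the population onto a hyperplane, where a dilute sink suffices to produce an arbitrary shear. Shears rearrange and mix, so every less concentrated state can be approached in arbitrarily short time at arbitrarily small cost. The last step is a version of Ryff's description of majorization orbits \cite{Ryff}, proved with permutations of cubes as in \cite{BG}. Generating diffeomorphisms by large impulses is a known idea in bilinear control \cite{BP}. Reachable sets described by majorization also occur in finite-dimensional quantum control \cite{Yuan}.

\item Reachability (Section \ref{reach}). Averaging the core is one of the moves from step 2, so the upper bound is attained in the limit. The long-time behavior of $m$ then decides controllability.

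\item Tracking (Section \ref{track}). We alternate free evolution with short-time controls. A slow dilation of the target absorbs the discretization error on all superlevel sets at once.
\end{enumerate}
Three auxiliary lemmas are collected in the Appendix.

\section{Upper bound for the concentration}\label{upper}

In this section we construct $m$ and show that it bounds the concentration of every controlled solution. We write $\phi_\#\sigma$ for the push-forward of a density $\sigma$ by a diffeomorphism $\phi$.

\subsection{Comparison with radial solutions}

\begin{proposition}\label{comp}
Let $\rho$ be a solution on $[0,T]$ with a simple control, and let $\bar\rho$ be a radial free solution on $[0,T]$, both with data in $Y_+$. Set $\bar m(t,s)=\int_{B(s)}\bar\rho(t)\dd x$. If $k_{\rho(t)}\le\bar m(t,\cdot)$ holds at $t=0$, then it holds for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
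Let $K=\sup\bar\rho$, so that $\bar m$ is nondecreasing and $K$-Lipschitz in $s$. The function
\[
D(t)=\sup_{s\ge0}\big(k_{\rho(t)}(s)-\bar m(t,s)\big)\ge0
\]
is continuous and $D(0)=0$. It is therefore enough to prove, for each $t\in(0,T)$, that
\begin{equation}\label{dini}
D(t+h)\le(1+Kh)D(t)+o(h)\qquad\text{as }h\downarrow0 .
\end{equation}
We fix $t$ and omit it from the notation, with $f=f(t+)$. Let $\phi_h$ and $\bar\phi_h$ be the flows of the frozen fields $\nabla\Phi*(\rho-f)$ and $\nabla\Phi*\bar\rho$. Put $u_h=(\phi_h)_\#\rho$ and $\bar u_h=(\bar\phi_h)_\#\bar\rho$. By the regularity in Lemma \ref{local}, comparison of the right derivatives at $h=0$ gives
\begin{equation}\label{split}
\rho(t+h)=e^{h\Delta}u_h+o(h),\qquad\bar\rho(t+h)=e^{h\Delta}\bar u_h+o(h)\qquad\text{in }L^1 .
\end{equation}
All error terms below are uniform in $s$ and $E$.

{\it Step 1. Transport.} Let $|E|=s$, $F=\phi_h^{-1}(E)$ and $\mu=\int_Eu_h=\int_F\rho$. Since $f\ge0$,
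\[
\det D\phi_h=\exp\Big(\int_0^h(f-\rho)\circ\phi_{h'}\dd h'\Big)\ge1-\int_0^h\rho\circ\phi_{h'}\dd h' .
\]
Integrating over $F$ and using $\|\rho\circ\phi_{h'}-\rho\|_{L^1}\to0$, we obtain $|F|\le s+h\mu+o(h)$. Hence
\[
\mu\le D+\bar m(s+h\mu)+o(h).
\]
As $\mu\le\|\rho\|_{L^1}$, this first gives $\mu\le D+\bar m(s)+O(h)$. Substituting this back gives
\[
\mu\le(1+Kh)D+\bar m\big(s+h\bar m(s)\big)+o(h).
\]
For the radial solution, $\bar F=\bar\phi_h^{-1}(B(s))$ is a centered ball. With $\bar\mu=\int_{B(s)}\bar u_h=\bar m(|\bar F|)$, the same computation with $f=0$ gives the equality $|\bar F|=s+h\bar\mu+o(h)$. Thus $\bar\mu=\bar m(s+h\bar m(s))+o(h)$, and
\begin{equation}\label{afterT}
k_{u_h}(s)\le\int_{B(s)}\bar u_h\dd x+(1+Kh)D+o(h).
\end{equation}

{\it Step 2. Diffusion.} The function $\zeta=e^{h\Delta}\mathbf 1_{B(s)}$ is symmetric decreasing with values in $[0,1]$. For $|E|=s$, Riesz's rearrangement inequality \cite[Theorem 3.7]{LL} and \eqref{afterT} yield
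\[
\int_Ee^{h\Delta}u_h\le\int\zeta u_h^*=\int_0^1k_{u_h}(|\{\zeta>\lambda\}|)\dd\lambda\le\int\zeta\bar u_h+(1+Kh)D+o(h).
\]
Since $\int\zeta\bar u_h=\int_{B(s)}e^{h\Delta}\bar u_h$, the estimate \eqref{dini} follows from \eqref{split}.
\end{proof}

If $\bar\rho(0)$ is symmetric decreasing, the choice $\rho=\bar\rho$ shows that $\bar m(t,\cdot)=k_{\bar\rho(t)}$ is concave. Hence $\bar\rho(t)$ stays symmetric decreasing.

\subsection{Construction of the profile}

For an integer $n\ge\|\rho_0\|_{L^\infty}$ we define symmetric decreasing densities $\bar\rho_n(t)$, $t\ge0$, as follows. Set $\bar\rho_n(0)=\rho_0^*$ and $t_i=i/(2n)$. On each interval $[t_i,t_{i+1})$, let $\bar\rho_n$ be a free solution. At $t_i$, $i\ge1$, restart it from the symmetric decreasing density determined by
\begin{equation}\label{trunc}
k_{\bar\rho_n(t_i)}(s)=\min\big\{k_{\bar\rho_n(t_i-)}(s),\,ns\big\}.
\end{equation}
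When it is active, this operation replaces the density on a centered ball by its mean value $n$. It preserves the mass and gives $\bar\rho_n(t_i)\le n$. By \eqref{maxp}, the construction is global and $\bar\rho_n\le2n$. We put $m_n(t,s)=k_{\bar\rho_n(t)}(s)$.

\begin{proposition}\label{profile}
The limit $m=\lim_nm_n=\sup_nm_n$ exists, locally uniformly for $t,s>0$, and it is the smallest solution of \eqref{meq}. For every $f\in\X(T)$,
\begin{equation}\label{bound}
k_{\rho[f](t)}\le m(t,\cdot),\qquad0\le t\le T .
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1. Comparison.} Let $f$ be simple and $n\ge\sup\rho[f]$. The inequality $k_{\rho[f](t)}\le m_n(t,\cdot)$ propagates between the times $t_i$ by Proposition \ref{comp}. It survives \eqref{trunc} because $k_{\rho[f](t)}(s)\le ns$. The same argument gives $m_n\le m_{n'}$ for $n'\ge2n$, since $\bar\rho_n\le n'$ and $m_n$ only jumps downwards. Hence $m_n\to m:=\sup_nm_n$ pointwise, and \eqref{bound} holds for simple controls. It extends to $\X(T)$ by Lemma \ref{local}.

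{\it Step 2. The equation.} Integrating the free equation over $B(s)$ shows that $m_n$ solves the differential equation in \eqref{meq} between the times $t_i$. In the region $s>M/n$ the operation \eqref{trunc} has no effect, so $m_n$ is a continuous weak solution there. Moreover, $0\le m_n\le M$, and $0\le\partial_sm_n\le M/s$ by concavity. Interior parabolic estimates give local bounds on all derivatives, uniformly for large $n$. Thus $m$ is a smooth solution for $t,s>0$.

On any compact time interval on which $S_t\rho_0^*$ exists, \eqref{trunc} is inactive for large $n$. There $m(t,\cdot)=k_{S_t\rho_0^*}$, which gives the initial condition. For fixed $n$ and $T$, the set $\{\bar\rho_n(t):t\le T\}$ is relatively compact in $L^1$. The condition at infinity therefore follows from $m_n\le m\le M$.

{\it Step 3. Minimality.} Let $\tilde m$ be another solution, and set $w=e^{-(2n+1)t}(m_n-\tilde m)$. Between the times $t_i$,
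\[
\partial_tw=a\,\partial_s^2w+\tilde m\,\partial_sw+(\partial_sm_n-2n-1)w,
\]
and the last coefficient is negative. Also $w\le2ns$, and $w\to0$ as $s\to\infty$, locally uniformly in $t$. By the maximum principle, $w(t_i,\cdot)\le0$ implies $w\le0$ on $[t_i,t_{i+1})$. The jumps only lower $w$. Hence $m_n\le\tilde m$ for every $n$.
\end{proof}

\section{Controls acting in short time}\label{short}

In this section we show that any loss of concentration can be realized almost instantly and almost free of cost.

For densities in $Y_+$, we write $\sigma_j\Rightarrow\sigma$ if $(\sigma_j)$ is bounded in $Y$ and converges to $\sigma$ in $H^{-1}(\R^d)$. We write $\sigma\leadsto\sigma'$ if, for every $\eta>0$, there are $\tau\in(0,\eta)$ and a simple control on $[0,\tau]$ whose solution with $\rho(0)=\sigma$ satisfies
\[
\|\rho(\tau)-\sigma'\|_{H^{-1}}+\int_0^\tau\langle f,\rho\rangle\dd t<\eta .
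\]
By \eqref{maxp}, these solutions are bounded by $2\|\sigma\|_{L^\infty}$ when $\tau$ is small, however large the control is. The set $\{\sigma':\sigma\leadsto\sigma'\}$ is closed in $Y_+$ for the $H^{-1}$ norm. Applying Lemma \ref{stab} for each fixed $\eta$, and letting $\eta\to0$ slowly as $j\to\infty$, we obtain:
\begin{itemize}
\item[(R)] If $\sigma\leadsto\sigma'$ and $\sigma_j\Rightarrow\sigma$, there are $\tau_j\to0$ and simple controls on $[0,\tau_j]$, with costs tending to zero, whose solutions from $\sigma_j$ are uniformly bounded and satisfy $\rho_j(\tau_j)\Rightarrow\sigma'$.
\end{itemize}
In particular, $\leadsto$ is transitive. The main result of this section is the following.

\begin{proposition}\label{mix}
If $\sigma,z\in Y_+$ and $z\prec\sigma$, then $\sigma\leadsto z$.
\end{proposition}

\subsection{Impulses and shears}

For $g\in C_c^\infty(\R^d)$ we call $u=-\nabla\Phi*g$ the \emph{field of $g$}. It is bounded together with all its derivatives, and $\nabla\cdot u=g$. If $\psi\in C_c^\infty$, the field of $\Delta\psi$ is $\nabla\psi$. The field of a radial function $g$ is radial, and it vanishes on every centered ball on which $g$ vanishes.

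\begin{lemma}\label{impulse}
Let $\sigma\in Y_+$ and $0\le g\in C_c^\infty$, and let $\phi_s$ be the flow of the field of $g$. Let $\rho_\tau$ be the solution on $[0,\tau]$ with initial value $\sigma$ and control $g/\tau$. As $\tau\to0$, we have $\rho_\tau(\tau)\Rightarrow(\phi_1)_\#\sigma$, and the cost tends to $\int_0^1\int g(\phi_s(x))\sigma(x)\dd x\dd s$.
\end{lemma}

\begin{proof}
For small $\tau$, the solutions exist and are uniformly bounded in $Y$ by \eqref{maxp}. Let $\zeta\in H^2$ and $s\in[0,1]$. For $0\le t\le\tau s$, the function $\zeta_t=\zeta\circ\phi_{s-t/\tau}$ solves $\partial_t\zeta_t+\tau^{-1}u\cdot\nabla\zeta_t=0$. Therefore
\[
\Big|\frac{\mathrm d}{\mathrm dt}\int\rho_\tau\zeta_t\dd x\Big|=\Big|\int\rho_\tau\big(\Delta\zeta_t+(\nabla\Phi*\rho_\tau)\cdot\nabla\zeta_t\big)\dd x\Big|\le C\|\zeta\|_{H^2},
\]
and so $\|\rho_\tau(\tau s)-(\phi_s)_\#\sigma\|_{H^{-2}}\le C\tau$. Since $\det D\phi_s\ge1$, we have $(\phi_s)_\#\sigma\le\|\sigma\|_{L^\infty}$. Interpolation with the $L^2$ bounds gives convergence in $H^{-1}$. The cost equals $\int_0^1\langle g,\rho_\tau(\tau s)\rangle\dd s$, so it has the stated limit.
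\end{proof}

A \emph{shear} is a map $\Psi(x',x_d)=(x',x_d+\gamma(x'))$ with $\gamma\in C_c^\infty(\R^{d-1})$, or a map of the same form along another coordinate axis.

\begin{lemma}\label{shear}
For every shear $\Psi$ and every $\sigma\in Y_+$, we have $\sigma\leadsto\Psi_\#\sigma$.
\end{lemma}

\begin{proof}
{\it Step 1.} We prove that $\sigma\leadsto L_\#\sigma$ if $L=e^\Lambda$, where $\Lambda$ is a diagonal matrix of trace zero.

Choose $\psi\in C_c^\infty$ equal to $\frac12x\cdot\Lambda x$ for $|x|\le2$, so that $\Delta\psi=0$ there. Choose a radial $g_0\in C_c^\infty$ with $g_0\ge|\Delta\psi|$ and $g_0=0$ for $|x|\le1$. Then $g=\Delta\psi+g_0\ge0$. On $\{|x|\le R\}$, the function $g(\cdot/R)$ vanishes and its field equals $\Lambda x$. Under the corresponding flow $\phi_s$, points with $|x|\le Re^{-\|\Lambda\|}$ stay in this ball up to time one. Let $\epsilon_R$ be the mass of $\sigma$ in $\{|x|>Re^{-\|\Lambda\|}\}$. Then
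\[
\|(\phi_1)_\#\sigma-L_\#\sigma\|_{L^1}\le2\epsilon_R,
\]
and the limiting cost in Lemma \ref{impulse} is at most $\|g\|_{L^\infty}\epsilon_R$. Both densities are bounded by $\|\sigma\|_{L^\infty}$, so the claim follows as $R\to\infty$.

{\it Step 2.} Now choose $\psi\in C_c^\infty$ equal to $\gamma(x')x_d$ for $|x_d|\le1$, and a radial $g_0\in C_c^\infty$ with $g_0\ge|\Delta\psi|$. Let $u=(u',u_d)$ be the field of $g=\Delta\psi+g_0\ge0$. A radial field is tangent to $\{x_d=0\}$, so $u_d(x',0)=\gamma(x')$. For $R>1$, set
\[
g_R=R^{-d}g(\cdot/R),\qquad L=\mathrm{diag}(R,\dots,R,R^{1-d}).
\]
The field of $g_R$ is $u_R=R^{1-d}u(\cdot/R)$. Let $\phi$ be its time-one map, and put $\Psi_R=L^{-1}\circ\phi\circ L$.

We apply Step 1 with $L$, then Lemma \ref{impulse} with $g_R$, and then Step 1 with $L^{-1}$. The three controls are joined by Lemma \ref{stab}, as in (R). In this way $(\Psi_R)_\#\sigma$ is approached from $\sigma$ in arbitrarily short time, with limiting cost at most $R^{-d}\|g\|_{L^\infty}\|\sigma\|_{L^1}$.

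The map $\Psi_R$ is the time-one map of
\[
L^{-1}u_R(Lx)=\big(R^{-d}u'(x',R^{-d}x_d),\ u_d(x',R^{-d}x_d)\big).
\]
These fields are uniformly bounded and uniformly Lipschitz. As $R\to\infty$, they converge locally uniformly to $(0,\gamma(x'))$, so $\Psi_R\to\Psi$ pointwise. The Fourier transforms of $(\Psi_R)_\#\sigma$ therefore converge pointwise and boundedly to that of $\Psi_\#\sigma$. They are also bounded in $L^2$, because $\det D\Psi_R\ge1$. Hence $(\Psi_R)_\#\sigma\to\Psi_\#\sigma$ in $H^{-1}$, while the cost tends to zero.
\end{proof}

\subsection{Rearranging and mixing}

\begin{proof}[Proof of Proposition \ref{mix}]
Let $\mathcal O(\sigma)$ be the $H^{-1}$ closure of the densities $\Psi_\#\sigma$, where $\Psi$ ranges over finite compositions of shears. By Lemma \ref{shear}, transitivity and closedness, it suffices to prove $z\in\mathcal O(\sigma)$. Each $\Psi_\#$ is an isometry of $L^2$. Hence the set of pairs $(\sigma,z)$ with $z\in\mathcal O(\sigma)$ is closed under convergence in $L^2\times L^2$.

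A \emph{grid function} of mesh $h$ is a nonnegative function which is constant on each cube $h(\alpha+[0,1)^d)$, $\alpha\in\mathbb Z^d$, and vanishes on all but finitely many of them. In Steps 1--3, $\sigma$ and $z$ are grid functions of the same mesh.

{\it Step 1. Equimeasurable functions.} A lattice shear adds to one coordinate of $\alpha\in\mathbb Z^d$ a finitely supported integer function of the other coordinates. Any $N$ distinct lattice points can be sent by lattice shears to $e_1,2e_1,\dots,Ne_1$, in a prescribed order. Indeed, a first shear along $e_d$ makes their last coordinates distinct. Shears along $e_1,\dots,e_{d-1}$ can then move the points independently, and we make the first $d-1$ coordinates of the $l$-th point equal to $(l,0,\dots,0)$. A final shear along $e_d$ sets the last coordinates to zero.

The inverse of a lattice shear is a lattice shear. Hence some composition of lattice shears takes the cubes carrying $\sigma$ to the cubes carrying $z$, and matches the values. For $0<\delta<1$, each lattice shear is induced by a smooth shear that translates the concentric subcubes of side $(1-\delta)h$ rigidly. The resulting composition satisfies $\|\Psi_\#\sigma-z\|_{L^2}\le C\delta^{1/2}$. Thus $z\in\mathcal O(\sigma)$.

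{\it Step 2. Equal masses.} Let $z\prec\sigma$ and $\int z=\int\sigma$. By the theorems of Hardy--Littlewood--P\'olya and Birkhoff \cite[Chapter 2]{MOA}, $z=\sum_lc_l\sigma_l$ is a convex combination of functions obtained from $\sigma$ by permuting finitely many cubes. By closedness, we may take the $c_l$ rational, with common denominator $Q$. Divide $[0,1)$ into consecutive intervals $I_l$ of lengths $c_l$. Set $z_j(x)=\sigma_l(x)$ if the fractional part of $jx_1/h$ lies in $I_l$. Then $z_j$ is a grid function of mesh $h/(jQ)$ which is equimeasurable with $\sigma$, so $z_j\in\mathcal O(\sigma)$ by Step 1. The $z_j$ are supported in a fixed compact set and converge weakly in $L^2$ to $z$. Hence they converge in $H^{-1}$.

{\it Step 3. Unequal masses.} Let $z\prec\sigma$ and $\int z<\int\sigma$. Take a finite union $F$ of cubes on which $z=0$, with $|F|\ge|\{\sigma>0\}|$. Put $z_F=z+\delta\mathbf 1_F$, where $\delta|F|=\int\sigma-\int z$. For $\lambda\ge\delta$, we have $(z_F-\lambda)_+=(z-\lambda)_+$. For $\lambda<\delta$,
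\[
\int(z_F-\lambda)_+\le\int\sigma-\lambda|F|\le\int(\sigma-\lambda)_+ .
\]
Thus $z_F\prec\sigma$ by \eqref{dual}, and Step 2 applies to $z_F$. As $|F|\to\infty$, we have $z_F\to z$ in $L^2$.

{\it Step 4. General functions.} Define $\sigma_h$ and $z_h$ by averaging over the cubes of mesh $h$ contained in $\{|x|<1/h\}$, and by zero elsewhere. They converge to $\sigma$ and $z$ in $L^1\cap L^2$, so $k_{\sigma_h}\to k_\sigma$ uniformly. Fix $\theta\in(0,1)$. Jensen's inequality and Lemma \ref{concave} give $\theta z_h\prec\theta z\prec\sigma_h$ for small $h$. Hence $\theta z_h\in\mathcal O(\sigma_h)$. We conclude by letting $h\to0$ and then $\theta\to1$.
\end{proof}

\subsection{Broken trajectories}

A \emph{broken trajectory from $\rho_0$} consists of times $0=t_0<\dots<t_I=T$ and densities $y_0,\dots,y_{I-1}\in Y_+$ with the following properties. The free solution from $y_i$ exists on $[0,t_{i+1}-t_i]$. Moreover, setting $y(t)=S_{t-t_i}y_i$ on $[t_i,t_{i+1})$ and $y(0-)=\rho_0$, we have $y_i\prec y(t_i-)$ for all $i<I$.

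\begin{proposition}\label{broken}
For every broken trajectory $y$ from $\rho_0$, there are simple controls $f_j\in\X(T)$ such that $\C(f_j)\to0$, $\rho[f_j]\to y$ in $L^1(0,T;L^p)$, and $\rho[f_j](T)\to y(T-)$ in $L^p$.
\end{proposition}

\begin{proof}
Suppose that the controls have been defined up to time $t_i$, and that $\rho_j(t_i)\Rightarrow y(t_i-)$. This holds for $i=0$. By Proposition \ref{mix} and (R), we can continue them for times $\tau_j\to0$, at a cost tending to zero, so that $\rho_j(t_i+\tau_j)\Rightarrow y_i$. We then set $f_j=0$ until $t_{i+1}$. By Lemma \ref{stab}, for large $j$ the solutions exist up to $t_{i+1}$ and are uniformly bounded. Since $t\mapsto S_ty_i$ is continuous in $L^p$, the same lemma gives $\rho_j(t)\to S_{t-t_i}y_i$ in $L^2\cap L^p$ for every $t\in(t_i,t_{i+1}]$. Induction over $i$ and dominated convergence finish the proof.
\end{proof}

\section{The proof of Theorems \ref{thm1} and \ref{thm2}}\label{reach}

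\begin{proof}[Proof of Theorem \ref{thm1}]
{\it Step 1. The reachable set.} The set $\K_T$ is defined by $y\ge0$ and the inequalities $\int_Ey\le m(T,|E|)$, which also imply $\int y\le M$. It is therefore convex and closed in $L^p$. By \eqref{bound}, it contains all reachable states.

Conversely, we show that each $y\in\K_T$ can be approached at arbitrarily small cost. By truncation, we may assume $y\in Y_+$. Fix $\theta\in(0,1)$. By the continuity of $m$ and Lemma \ref{concave}, we have $\theta k_y\le m(T-\tau,\cdot)$ for all small $\tau>0$. We take $\tau$ so small that $S_\tau(\theta^2y)$ also exists. A second application of Lemma \ref{concave} gives an $n$ with $\theta^2k_y\le m_n(T-\tau,\cdot)$.

Follow $\bar\rho_n$ on $[0,T-\tau)$, jump to $\theta^2y$, and evolve freely until time $T$. This is a broken trajectory from $\rho_0$, since $\rho_0^*\prec\rho_0$ and \eqref{trunc} does not increase the concentration. By Proposition \ref{broken}, its endpoint $S_\tau(\theta^2y)$ can be approached at time $T$ at arbitrarily small cost. We let $\tau\to0$ and then $\theta\to1$. This proves the first assertion and the first equality in \eqref{value}.

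{\it Step 2. Lower bound for the distance.} The concave function $G$ satisfies $0\le G\le k_z$. Hence it is nondecreasing, and it extends continuously by $G(0)=0$. For $y\in\K_T$, we have $k_z\le m(T,\cdot)+k_{|z-y|}$. As $k_{|z-y|}$ is concave and nonnegative, it follows that $G\le k_{|z-y|}$. As in \eqref{dual},
\[
\int_0^\infty(G'-\lambda)_+\dd s\le\int(|z-y|-\lambda)_+\dd x,\qquad\lambda>0 .
\]
Integration against $p(p-1)\lambda^{p-2}\dd\lambda$ gives $\|G'\|_{L^p}\le\|z-y\|_{L^p}$.

{\it Step 3. Upper bound for the distance.} By the Hahn--Banach theorem,
\[
\dist_{L^p}(z,\K_T)=\sup_{\|g\|_{L^{p'}}\le1}\Big(\int gz-\sup_{y\in\K_T}\int gy\Big).
\]
Fix $g$. Put $\nu(\lambda)=|\{g>\lambda\}|$, and let $g^\sharp$ be the decreasing rearrangement of $g_+$ on $(0,\infty)$. Then
\[
\int gz\le\int_0^\infty k_z(\nu(\lambda))\dd\lambda<\infty .
\]
The Hardy--Littlewood inequality is sharp on $\R^d$ \cite[Chapter 2, Theorem 2.7]{BS}. That is, the supremum of $\int g_+y$ over $y\ge0$ equimeasurable with $\bar\rho_n(T)$ equals $\int(g_+)^*\bar\rho_n(T)=\int_0^\infty m_n(T,\nu(\lambda))\dd\lambda$. For every such $y$, the function $y\mathbf 1_{\{g>0\}}$ belongs to $\K_T$. Monotone convergence along $n=2^j$ yields
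\[
\sup_{y\in\K_T}\int gy\ge\int_{\{\nu>0\}}m(T,\nu(\lambda))\dd\lambda .
\]
Consequently,
\[
\int gz-\sup_{y\in\K_T}\int gy\le\int_0^\infty G(\nu(\lambda))\dd\lambda=\int_0^\infty G'g^\sharp\dd s\le\|G'\|_{L^p},
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
{\it Step 1.} We show that approximate controllability is equivalent to
\begin{equation}\label{full}
\sup_{t>0}m(t,s)=M\qquad\text{for every }s>0 .
\end{equation}
Necessity follows from \eqref{bound} with the target $z=\frac Ms\mathbf 1_{B(s)}$. Conversely, under \eqref{full} there are times $T_j$ with $m(T_j,1/j)\ge M-1/j$. Then $m(T_j,\cdot)\to M$ locally uniformly. Let $z$ have mass $M$, and fix $\theta\in(0,1)$ and $n$. Lemma \ref{concave} gives $\theta\min\{z,n\}\in\K_{T_j}$ for large $j$. By Theorem \ref{thm1}, these functions, and hence $z$, can be approached at arbitrarily small cost.

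{\it Step 2. The case $d\ge3$.} The function $\xi=e^{-M\Phi}$ is smooth, has bounded derivatives, and increases radially from $0$ to $1$. Away from the origin, $\nabla\xi=-M\xi\nabla\Phi$ and $\Delta\xi=M^2|\nabla\Phi|^2\xi$. By Newton's theorem, $\nabla\Phi*\bar\rho_n=m_n(t,\omega_d|x|^d)\nabla\Phi$. Between the jumps we therefore have
\[
\frac{\mathrm d}{\mathrm dt}\int\bar\rho_n\xi\dd x=\int\bar\rho_n\,\xi\,M(M-m_n)|\nabla\Phi|^2\dd x\ge0 .
\]
The jumps do not decrease the mass outside any centered ball, so they do not decrease $\int\bar\rho_n\xi$ either. Hence
\[
0<\delta:=\int\rho_0^*\xi\dd x\le\int\bar\rho_n(t)\xi\dd x\le M\sup_{B(s)}\xi+M-m_n(t,s).
\]
For small $s$, this gives $m(t,s)\le M-\delta/2$ for all $t$. Thus \eqref{full} fails.

{\it Step 3. The case $d=2$, $M<8\pi$.} Let $K=\|\rho_0\|_{L^\infty}$ and $b=(8\pi-M)/K$. The steady state $8\pi b(b+\pi|x|^2)^{-2}$ has concentration function $8\pi s/(s+b)$. This function is concave and increasing, and it equals $M$ at $s=M/K$. It therefore dominates $\min\{Ks,M\}\ge k_{\rho_0}(s)$. Applying Proposition \ref{comp} between the jumps of $\bar\rho_n$, we get $m(t,s)\le8\pi s/(s+b)$. Again \eqref{full} fails.

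{\it Step 4. The case $d=2$, $M\ge8\pi$.} Here \eqref{full} expresses the collapse of the radial solution, see \cite{BKLN,BCM,DS} for results of this kind. We give a direct proof for $m$. Let $w=M-m$, and note that
\[
W:=\int_0^\infty w(0,s)\dd s=\pi\int|x|^2\rho_0^*\dd x\le\pi\int|x|^2\rho_0\dd x<\infty .
\]
Since $a(s)=4\pi s$, the equation reads
\[
\partial_tw=-\partial_sF,\qquad F=-4\pi s\,\partial_sw+(4\pi-M)w+\tfrac12w^2 .
\]
As $w$ is convex and nonincreasing in $s$, we have $0\le-s\,\partial_sw\le2(w(t,s/2)-w(t,s))$. Thus $F$ is bounded and tends to zero as $s\to\infty$. With $w_0(t)=w(t,0+)\le M$, we also obtain
\[
F(t,0+)=w_0\big(4\pi-M+\tfrac12w_0\big)\le-\tfrac12(M-8\pi)w_0 .
\]
Integration of the equation gives
\begin{equation}\label{virial}
\int_s^\infty w(T,s')\dd s'=\int_s^\infty w(0,s')\dd s'+\int_0^TF(t,s)\dd t .
\end{equation}
Letting $s\to0$, we find that for every $T$,
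\begin{equation}\label{virial0}
\int_0^\infty w(T,s)\dd s+\tfrac12(M-8\pi)\int_0^Tw_0\dd t\le W .
\end{equation}
If $M>8\pi$, then $\inf_tw_0(t)=0$, and \eqref{full} follows.

If $M=8\pi$, then $F=-4\pi\,\partial_s(sw)+\frac12w^2$. By \eqref{virial} and \eqref{virial0}, $\int_0^TF(t,s)\dd t\le W$. Integration over $s\in(0,L)$ yields
\[
\frac12\int_0^T\!\!\int_0^Lw^2\dd s\dd t\le LW+4\pi L\int_0^Tw(t,L)\dd t .
\]
Suppose that $w(t,s_0)\ge\delta>0$ for all $t>0$. For $L\ge s_0$, the left side is then at least $\delta^2s_0T/2$. We divide by $LT$, integrate over $L\in(s_0,T)$, and use \eqref{virial0}. The result is
\[
\tfrac12\delta^2s_0\log(T/s_0)\le(1+4\pi)W,
\]
which is false for large $T$. Hence \eqref{full} holds.
\end{proof}

\section{The proof of Theorem \ref{thm3}}\label{track}

We first record some identities. Let $\varphi$ satisfy $0\le\varphi''\in C_c^\infty(0,\infty)$ and $\varphi(0)=\varphi'(0)=0$. Put $P(\lambda)=\lambda\varphi'(\lambda)-\varphi(\lambda)$, which is nonnegative and bounded. If $Z\ge0$ and $g$ belong to every $Y^n$, integration by parts gives
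\begin{equation}\label{ibp}
\int\varphi'(Z)\Delta Z=-\int\varphi''(Z)|\nabla Z|^2,\qquad-\int\varphi'(Z)\,\nabla\cdot(Z\,\nabla\Phi*g)=\int P(Z)\,g .
\end{equation}
Let $\varphi''$ have integral one and concentrate at $\lambda>0$ from the right. Then $\varphi'\to\mathbf 1_{(\lambda,\infty)}$ and $P\to\lambda\mathbf 1_{(\lambda,\infty)}$ pointwise and boundedly, so
\begin{equation}\label{sets}
\int_{\{Z>\lambda\}}\Delta Z\le0,\qquad-\int_{\{Z>\lambda\}}\nabla\cdot(Z\,\nabla\Phi*g)=\lambda\int_{\{Z>\lambda\}}g .
\end{equation}
Taking $g=\rho-f$, we see that every solution with a simple control satisfies \eqref{level}. The next lemma is an approximate converse. We write $A(Z)=-\nabla\cdot(Z\,\nabla\Phi*Z)$.

\begin{lemma}\label{follow}
If $z$ is regular and satisfies \eqref{level}, then it is the limit in $L^\infty(0,T;L^p)$ of broken trajectories with $y_0=z(0)$.
\end{lemma}

\begin{proof}
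Let $K=\sup z$ and $c=\min_tk_{z(t)}(1)>0$. Take a partition $(t_i)$ of $[0,T]$ which contains the corners of $z$ and has steps $\tau_i=t_{i+1}-t_i\le\tau$. With a constant $C_0$ to be chosen, define
\[
\theta_0=b_0=1,\qquad\theta_{i+1}=(1-C_0\tau_i^2)\theta_i,\qquad b_{i+1}=b_i+2K\tau_i(b_i-\theta_i).
\]
For small $\tau$ we have $\theta_i\le1\le b_i$, and the discrete Gronwall inequality gives $b_i-\theta_i\le C_0Te^{2KT}\tau$. We may therefore assume that $\theta_i\in[\frac34,1]$ and $b_i\in[1,\frac32]$. Set
\[
(R_ig)(x)=\frac{\theta_i}{b_i}\,g(b_i^{-1/d}x),\qquad y_i=R_iz(t_i).
\]
As $\tau\to0$, the operators $R_i$ tend to the identity on the compact set $z([0,T])\subset L^p$, uniformly in $i$. By \eqref{taylor}, $S_{t-t_i}y_i-z(t)\to0$ in $L^p$, uniformly in $i$ and $t\in[t_i,t_{i+1}]$. It remains to prove $y_{i+1}\prec S_{\tau_i}y_i$.

Let $Z=z(t_{i+1})$ and $\dot Z=\partial_tz(t_{i+1})$. We have $\Delta R_ig=b_i^{-2/d}R_i\Delta g$ and $A(R_ig)=\frac{\theta_i}{b_i}R_iA(g)$. Hence \eqref{taylor} and Taylor expansion of $z$ at $t_{i+1}$ give
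\[
S_{\tau_i}y_i=R_i\Big[Z+\tau_i\Big(b_i^{-2/d}\Delta Z+\frac{\theta_i}{b_i}A(Z)-\dot Z\Big)+e_i\Big],\qquad\|e_i\|_Y\le C_1\tau_i^2,
\]
where $C_1$ depends only on $z$ and $d$. We choose $C_0=C_1/c$.

Fix $\mu>0$, and put
\[
\lambda=\mu b_{i+1}/\theta_{i+1},\qquad E=\{Z>\lambda\},\qquad s=|E|,\qquad\kappa=\int_EZ=k_Z(s).
\]
Then $c\min\{1,s\}\le\kappa\le Ks$, and so $|\int_Ee_i|\le C_0\tau_i^2\kappa$. By \eqref{sets}, \eqref{level} and $b_i\ge1$,
\[
\int_E\Big(b_i^{-2/d}\Delta Z+\frac{\theta_i}{b_i}A(Z)-\dot Z\Big)\ge\int_E(\Delta Z-\dot Z)+\frac{\theta_i}{b_i}\lambda\kappa\ge-\frac{b_i-\theta_i}{b_i}\lambda\kappa .
\]
We integrate $S_{\tau_i}y_i-\mu$ over $b_i^{1/d}E$. Since $\theta_i\lambda/b_i\le2\mu$, we obtain
\begin{align*}
\int(S_{\tau_i}y_i-\mu)_+&\ge\theta_i(1-C_0\tau_i^2)\kappa-\tau_i(b_i-\theta_i)\frac{\theta_i\lambda}{b_i}\kappa-\mu b_is\\
&\ge\theta_{i+1}\kappa-2K\tau_i(b_i-\theta_i)\mu s-\mu b_is\\
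&=\theta_{i+1}\kappa-\mu b_{i+1}s=\int(y_{i+1}-\mu)_+ .
\end{align*}
The claim follows from \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
{\it Step 1. Proof of (i).} It suffices to approximate a given $\rho[f]$ in $L^1(0,T;L^p)$ at arbitrarily small cost. By Lemma \ref{local}, we may assume that $f$ is simple and vanishes on some interval $[0,\delta]$. On $[\delta,T]$, the solution $\rho[f]$ is regular and satisfies \eqref{level}. We follow the free solution until time $\delta$ and then use Lemma \ref{follow}. This shows that $\rho[f]$ is a limit of broken trajectories from $\rho_0$, and Proposition \ref{broken} applies.

{\it Step 2. Proof of (ii).} Sufficiency follows from Lemma \ref{follow} and Proposition \ref{broken}. For necessity, let $f_j$ be simple controls with $\rho_j=\rho[f_j]\to z$ in $L^1(0,T;L^p)$. After passing to a subsequence, $\rho_j(t)\to z(t)$ in $L^p$ for almost every $t$. Let $\varphi$ be as above and set $\beta(\lambda)=\int_0^\lambda\sqrt{\varphi''}$. By \eqref{ibp} and $f_j\ge0$,
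\begin{equation}\label{entropy}
\int\varphi(\rho_j(t_2))-\int\varphi(\rho_j(t_1))+\int_{t_1}^{t_2}\!\!\int|\nabla\beta(\rho_j)|^2\le\int_{t_1}^{t_2}\!\!\int\rho_jP(\rho_j),\qquad0\le t_1<t_2\le T .
\end{equation}
The functions $\varphi$, $\beta$ and $\lambda P(\lambda)$ are Lipschitz and vanish on an interval $[0,\delta]$. The sets $\{\rho_j(t)>\delta\}\cup\{z(t)>\delta\}$ have uniformly bounded measure. The compositions of these three functions with $\rho_j$ therefore converge in $L^1((0,T)\times\R^d)$, and in $L^1(\R^d)$ for almost every $t$.

By weak lower semicontinuity, $z$ satisfies \eqref{entropy} for almost all $t_1<t_2$. By continuity, it does so for all $t_1<t_2$. Dividing by $t_2-t_1$ and letting $t_1\uparrow t_2$ gives
\[
\int\varphi'(z)(\partial_tz-\Delta z)\le\int zP(z).
\]
This yields \eqref{level} when $\varphi''$ concentrates at $\lambda$. Next, taking $t_1=0$ in \eqref{entropy} gives $\int\varphi(z(t))\le\int\varphi(\rho_0)+tM\sup P$ for almost every $t$. Hence $\int\varphi(z(0))\le\int\varphi(\rho_0)$, and $z(0)\prec\rho_0$ by \eqref{dual}.

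{\it Step 3. Proof of (iii).} Let $M_z=\int z$, $\nu(\lambda)=|\{z>\lambda\}|$ and $\kappa(\lambda)=\int_{\{z>\lambda\}}z$. By Sard's theorem, almost every $\lambda\in(0,\max z)$ is a regular value, and its level set is compact. At such a value, \eqref{level} reads $\int_{\{z=\lambda\}}|\nabla z|\le\lambda\kappa$. Also $-\nu'=\int_{\{z=\lambda\}}|\nabla z|^{-1}$ and $\kappa'=\lambda\nu'$. The isoperimetric and Cauchy--Schwarz inequalities give
\[
a(\nu)\le\mathcal H^{d-1}(\{z=\lambda\})^2\le-\lambda\kappa\nu'=-\kappa\kappa' .
\]
If $d\ge3$, the function $\lambda\mapsto\int_{\nu(\lambda)}^\infty a(s)^{-1}\dd s$ is finite, nonnegative and nondecreasing on $(0,\max z)$. Its derivative is at least $1/(M_z\lambda)$ almost everywhere. This is impossible, because $1/\lambda$ is not integrable at zero. If $d=2$, integration in $\lambda$ and the monotonicity of $\kappa$ give $4\pi M_z\le\frac12M_z^2$. Thus $M_z\ge8\pi$.
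\end{proof}

\appendix
\section{Appendix}

The first lemma collects standard facts about \eqref{KS}.

\begin{lemma}\label{local}
Let $\sigma\in Y_+$ and $0\le f\in L^r(0,T;L^1\cap W^{1,q})$.
\begin{enumerate}
\item[(a)] There is a unique local solution with initial value $\sigma$. It is nonnegative, conserves mass, and can be continued as long as it stays bounded. Suppose that it exists on $[0,T]$ and that $f_j\to f$ in $L^r(0,T;Y)$. Then the solutions with controls $f_j$ exist on $[0,T]$ for large $j$, and they converge in $Y$, uniformly in time. Such $f_j$ can be chosen simple and zero near $t=0$.
\item[(b)] If $f$ is simple, then for $t\ge\delta>0$ the solution is continuous and piecewise smooth in time with values in every $Y^n$. Its $Y^n$ norm is bounded there in terms of $n$, $\delta$, $f$ and $\sup_t\|\rho(t)\|_Y$. If $\sigma\le K$, then
\begin{equation}\label{maxp}
\|\rho(t)\|_{L^\infty}\le\frac K{1-Kt},\qquad t<1/K .
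\end{equation}
\item[(c)] Uniformly for $\sigma$ in a subset of $Y_+$ which is bounded in every $Y^n$,
\begin{equation}\label{taylor}
S_\tau\sigma=\sigma+\tau\big(\Delta\sigma-\nabla\cdot(\sigma\nabla\Phi*\sigma)\big)+O(\tau^2)\qquad\text{in }Y .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\nabla\Phi*g\|_{W^{n,\infty}}\le C\|g\|_{Y^n}$ and $\|\nabla e^{t\Delta}g\|_{Y^n}\le Ct^{-1/2}\|g\|_{Y^n}$. Since $r>2$,
\[
\int_0^t(t-s)^{-1/2}\|f(s)\|_Y\dd s\le Ct^{\frac12-\frac1r}\|f\|_{L^r(0,T;Y)} .
\]
Duhamel's formula therefore defines a contraction on a ball of $L^\infty(0,\tau;Y)$, where $\tau$ depends only on $\|\sigma\|_Y$ and $\|f\|_{L^r(0,T;Y)}$. This gives existence, uniqueness, conservation of mass and, by iteration, continuous dependence. Simple controls vanishing near $t=0$ are dense, because $r<\infty$ and functions in $W^{1,q}$ are continuous and vanish at infinity.

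For simple $f$, the same contraction works in the norm $\sup_t(\|\rho\|_{Y^n}+t^{1/2}\|\rho\|_{Y^{n+1}})$. This gives the spatial regularity by induction on $n$, and the equation gives the regularity in time. For the data in (c), the bounds hold up to $t=0$, which proves \eqref{taylor}. Finally, with $v=\nabla\Phi*(\rho-f)$,
\[
\partial_t\rho=\Delta\rho-v\cdot\nabla\rho+\rho^2-f\rho .
\]
The maximum principle gives $\rho\ge0$ and, since $f\ge0$, the bound \eqref{maxp}. Nonnegativity for general $f$ follows by approximation. The $L^1$ norm is then constant, which gives the continuation criterion.
\end{proof}

\begin{lemma}\label{stab}
Let $f$ be simple, and suppose that the solution $\rho$ from $\sigma\in Y_+$ exists on $[0,T]$. If $\sigma_j\Rightarrow\sigma$, then for large $j$ the solutions $\rho_j$ from $\sigma_j$ with the same control exist on $[0,T]$ and are uniformly bounded. For every $\delta>0$ and $1<\ell\le\infty$, they converge to $\rho$ in $L^\ell$, uniformly on $[\delta,T]$. The costs converge as well.
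\end{lemma}

\begin{proof}
Let $K>\sup_j\|\sigma_j\|_{L^\infty}+\sup\rho$ and $t_0=\min\{T,1/(2K)\}$. By \eqref{maxp}, all $\rho_j$ exist on $[0,t_0]$ and are bounded by $2K$. Put $w_j=\rho_j-\rho$ and $\epsilon_j(t)=\|e^{t\Delta}(\sigma_j-\sigma)\|_{L^{3/2}}$. The functions $\epsilon_j$ are nonincreasing and uniformly bounded. They tend to zero for each $t>0$, by interpolation between $L^1$ and $L^2$.

H\"older's inequality and the Hardy--Littlewood--Sobolev inequality give
\[
\|\rho\,\nabla\Phi*w_j\|_{L^{3/2}}\le C\|\rho\|_{L^d}\|w_j\|_{L^{3/2}} .
\]
Since $\nabla\Phi*(\rho_j-f)$ is uniformly bounded, Duhamel's formula yields
\[
\|w_j(t)\|_{L^{3/2}}\le\epsilon_j(t)+C\int_0^t(t-s)^{-1/2}\|w_j(s)\|_{L^{3/2}}\dd s .
\]
The singular Gronwall inequality \cite[Lemma 7.1.1]{Henry} and H\"older's inequality give
\[
\|w_j(t)\|_{L^{3/2}}\le\epsilon_j(t)+C\|\epsilon_j\|_{L^3(0,t_0)},
\]
which tends to zero uniformly on $[\delta,t_0]$. On that interval $w_j$ is bounded in $Y^1$ by Lemma \ref{local}(b). Interpolation gives convergence in every $L^\ell$, $1<\ell\le\infty$. In particular, $\|\rho_j(t_0)\|_{L^\infty}<K$ for large $j$, and we can repeat the argument finitely many times. The costs converge by dominated convergence.
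\end{proof}

\begin{lemma}\label{concave}
Let $z\in Y_+$ and $0<\theta<1$. Let $k_j$ be nonnegative concave functions on $(0,\infty)$ which converge locally uniformly to a function $k\ge k_z$. Then $k_j\ge\theta k_z$ on $(0,\infty)$ for all large $j$.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. Choose $0<s_0<s_1$ with $k_z(s_0)\ge\sqrt\theta\,s_0\|z\|_{L^\infty}$ and $k_z(s_1)\ge\sqrt\theta\,\|z\|_{L^1}$. For large $j$, we have $k_j\ge\sqrt\theta\,k_z$ on $[s_0,s_1]$. For $s<s_0$, concavity gives
\[
k_j(s)\ge\frac s{s_0}k_j(s_0)\ge\theta s\|z\|_{L^\infty}\ge\theta k_z(s).
\]
A nonnegative concave function on a half-line is nondecreasing. Hence, for $s>s_1$, we have $k_j(s)\ge k_j(s_1)\ge\theta\|z\|_{L^1}\ge\theta k_z(s)$.
\end{proof}

\end{document}
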